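\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\on}{\mathrm{ON}}

\title{How Much Feedback Do Lazy Restless Bandits Need? A Doubly Logarithmic Law for Reversible Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a lazy restless bandit, $N$ out of $M$ hidden Markov arms are played in each session. Every arm makes several transitions per session, and a played arm returns only a short summary of what happened. We determine how long this summary must be.

Let $d=M/N$. For reversible arms, which include the standard finite-state fading models, $(1+o(1))\log\log d$ bits per play are sufficient, and in the worst case necessary, to approach the throughput of complete state feedback when $N$ is large. The bound does not depend on the number of states, the mixing times, the rewards or the number of transitions per session. For every $N$, a single ACK/NACK bit loses at most a factor $O(\log\log d)$, and it can lose a factor $(\log\log d)^{1-o(1)}$. Without reversibility, both the number of bits and the loss are of order $\log d$. The main step is an entropy argument which shows that a scheduler gains almost nothing by timing the plays of a reversible arm precisely.
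\end{abstract}

\section{INTRODUCTION}

\subsection{Motivation}
Consider a source that can reach its destination over $M$ fading links and uses $N$ of them at a time. Changing links costs signaling, so a choice is kept for a session of several slots. The receiver on an active link measures the channel throughout the session. The source gets only a short message at the end, often one ACK/NACK bit, and it hears nothing about the unused links.

Kaza, Meshram, Mehta and Merchant \cite{Kaza} called this \emph{limited observation capability} and modeled it by \emph{lazy restless bandits} with cumulative feedback. They studied two-state links with a given ACK/NACK law, and left multi-state links for future work. Their model raises a basic design question. How much throughput does the limited observation cost, and how many bits would remove the loss?

\subsection{Restless bandits with a feedback budget}
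We allow arbitrary finite Markov arms and $B$ feedback bits per play, and we optimize the feedback together with the schedule. One option is to report the last state of the session. Its cost grows without bound as the channel model is refined, or as antennas and subcarriers are added. We ask for a budget that works for all state spaces.

The source does not need the state itself. It needs to know when to come back to the link. An average arm is played once in $d=M/N$ sessions, which suggests that about $\log d$ bits are needed to name the return time. For general arms this turns out to be correct.

\subsection{Relay selection over reversible channels}
The usual finite-state fading models are birth--death chains \cite{Wang95}. These chains are reversible, and so are their products. For reversible arms we show that exponentially fewer bits suffice. It is enough to report the order of magnitude of the return time, together with a few leading digits. Moreover, the order of magnitude cannot be omitted.

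The first claim is not a pointwise fact. A reversible chain can behave like an accurate clock, for example by sliding down a long path with a strong drift. However, such a clock dissipates relative entropy, and the scheduler can restore only a small amount of it at each play. Hence few of the plays can depend on precise timing.

\section{Literature Overview and Contributions}

Restless bandits and their Lagrangian relaxation are due to Whittle \cite{Whittle}. For two-state arms whose state is revealed by a play, Liu and Zhao \cite{LiuZhao} proved indexability. Guha, Munagala and Shi \cite{Guha} gave a policy within a factor $2+\epsilon$ of the relaxation. In that setting one bit is already complete feedback.

Noisy binary feedback on two-state arms is studied in \cite{Meshram,Kaza,LiuWeber,NinoMora}. There the feedback law is fixed and the main concern is indexability. Multi-state arms are studied in \cite{Ouyang,Liu}, under the assumption that a play reveals the state. We know of no earlier bound on the feedback needed to schedule general Markov arms.

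Feedback budgets have been studied for memoryless models. Sanayei and Nosratinia \cite{Sanayei} showed that one bit per user preserves the growth of the multiuser diversity gain when all users report before each transmission. Bandit learning under a bit budget is treated in \cite{Hanna,Pase}. The problem of when to return to an unobserved arm does not arise in these works.

Our proofs use several known ideas. Inequality \eqref{eq:recovery} below is the classical case of the recovery inequality for relative entropy \cite{LiWinter}. Its form under detailed balance was pointed out by Alhambra and Woods \cite{Alhambra}. Lemma~\ref{lem:budget} is an instance of the principle that feedback lowers entropy by at most the information it uses \cite{Touchette}. Our scheduler follows simulated single-arm processes, in the spirit of \cite{Hong}. It ranks the arms by reward per play, as is done in sequential posted pricing \cite{Chawla}.

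\subsection{Contributions}
\begin{enumerate}
\item We show that every reversible arm has a nearly optimal policy that chooses its next play from a list of $O(\log d\,\log\log d)$ times. The list does not depend on the arm (Theorem~\ref{thm:single}).
\item We deduce that $\log\log d+\log\log\log d+O(\log(1/\epsilon))$ bits attain a fraction $(1-\epsilon)\max\{1/2,\,1-2/\sqrt N\}$ of the Lagrangian bound for complete feedback. One bit attains a fraction $\Omega(1/\log\log d)$ (Theorem~\ref{thm:achieve}).
\item We construct reversible ON/OFF arms on which $\log\log d-\log\log\log d-O(1)$ bits lose a fixed fraction of the throughput. On a related family one bit loses a factor $(\log\log d)^{1-o(1)}$ (Theorem~\ref{thm:reversible}). These bounds hold for all feedback rules, with unlimited memory.
\item We show that without reversibility the number of bits needed and the loss with one bit are both $\Theta(\log d)$ (Theorems~\ref{thm:achieve} and~\ref{thm:general}).
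\end{enumerate}

Section~\ref{sec:model} describes the model and Section~\ref{sec:single} studies a single arm. Section~\ref{sec:schedule} gives the scheduling scheme, and Section~\ref{sec:converse} gives the converse bounds. Section~\ref{sec:conclusion} concludes. The longer proofs are sketched in the text and given in full in the Appendix.

\section{Model Description and Preliminaries}
\label{sec:model}

There are $M$ independent arms. Arm $m$ is a stationary, irreducible and aperiodic Markov chain on a finite set, with transition matrix $P_m$ and stationary law $\pi_m$. It is \emph{reversible} if $\pi_m(x)P_m(x,y)=\pi_m(y)P_m(y,x)$ for all $x,y$. It makes $K\ge1$ transitions in each session, whether it is played or not, and $K$ may depend on $m$. Let $X_m(s)$ be its state at the end of session $s$. Then $X_m$ has transition matrix $Q_m=P_m^K$.

At most $N\le M$ arms are played in each session, and $d=M/N$. Let $A_m(s)\in\{0,1\}$ indicate a play of arm $m$ in session $s$. A play earns a nonnegative reward, which may depend on all the states visited in the session. Only its mean given the initial state matters, and we denote this mean by $R_m(X_m(s-1))$.

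Each arm has a receiver. When the arm is played, the receiver sees the states it visits in that session, including the first and the last. It then sends a message of $B\ge1$ bits. The message may be any function of that receiver's observations so far and of all earlier messages and decisions. The decision maker sees only the messages. All parameters are known, and private and shared randomization are allowed.

Let $J_B$ be the supremum, over all feedback and scheduling rules, of the throughput
\[
\liminf_{S\to\infty}\frac1S\,\E\sum_{s=1}^S\sum_{m=1}^M A_m(s)R_m(X_m(s-1)).
\]
Let $J_\infty$ be the same quantity for messages of unrestricted length. Our converse bounds also hold with $\limsup$ in place of $\liminf$.

For a price $\lambda\ge0$ per play, define
\[
g_m(\lambda)=\limsup_{S\to\infty}\frac1S\sup\ \E\sum_{s=1}^S A_m(s)\big(R_m(X_m(s-1))-\lambda\big)\ \ge0,
\]
where the supremum is over policies for arm $m$ alone with unrestricted feedback. The Lagrangian bound is
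\begin{equation}
L_b=\min_{\lambda\ge0}\Big\{N\lambda+\sum_{m=1}^M g_m(\lambda)\Big\}.
\label{eq:Lb}
\end{equation}

\begin{remark}
\label{rem:condition}
Fix the paths of all arms other than $m$, and fix all the randomization. Then arm $m$ follows a single-arm policy in which the time of the $(j+1)$th play is a function of its first $j$ messages. In particular, $J_B\le J_\infty\le L_b$.
\end{remark}

We write $\log$ for the logarithm to base $2$ and $D(\cdot\|\cdot)$ for relative entropy in nats. For a law $p$ and a function $f$, we put $pf=\sum_xp(x)f(x)$.

\section{Single-armed Lazy Restless Bandit}
\label{sec:single}

In this section we drop the subscript $m$. Fix a price $\lambda\ge0$, and require that the wait between successive plays be at most $T$ sessions. This gives a finite Markov decision process, whose state is the last observation together with its age. The process is communicating. Hence its optimality equation has a solution with a constant gain $g_T$ \cite[Chapters 8--9]{Puterman}. Written from one play to the next, the equation is
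\begin{equation}
W(x)=\max_{1\le t\le T}\big\{Q^{t-1}R(x)-\lambda+Q^tW(x)-g_Tt\big\}.
\label{eq:dp}
\end{equation}
Let $\tau(x)$ be a maximizing wait. The \emph{regret} of waiting $t$ sessions is
\[
r_t=W-Q^{t-1}R+\lambda-Q^tW+g_Tt .
\]
Thus $r_t\ge0$ for $1\le t\le T$, and $r_{\tau(x)}(x)=0$.

Consider a policy that observes $X(0)$ and plays at times $0=s_0<s_1<\cdots$, which include all multiples of $T$. Let $S$ be a multiple of $T$. Add up the regrets along the plays. The terms in $W$ telescope in expectation, and $X(0)$ and $X(S)$ have the same law. Therefore
\begin{equation}
\E\sum_{s=1}^S A(s)\big(R(X(s-1))-\lambda\big)=g_TS-\E\sum_{j:\,s_j<S}r_{s_{j+1}-s_j}(X(s_j)).
\label{eq:telescope}
\end{equation}
Plays at the multiples of $T$ can be added to any policy at a cost of at most $\lambda/T$ per session. Hence
\begin{equation}
g(\lambda)-\lambda/T\le g_T\le g(\lambda).
\label{eq:gT}
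\end{equation}

\subsection{The cost of playing early}
The first two lemmas hold for every arm.

\begin{lemma}
\label{lem:early}
If $1\le t\le t'\le T$, then $r_t\le r_{t'}+\lambda$. In particular, $r_t(x)\le\lambda$ for $t\le\tau(x)$.
\end{lemma}
\begin{IEEEproof}
For $t<t'$, the definition gives $r_{t'}+\lambda=r_t+Q^tr_{t'-t}+Q^{t-1}R$. The last two terms are nonnegative.
\end{IEEEproof}

So an early play wastes at most its own price. We need to show that a slightly early play wastes only a small part of it. The difficulty is that $W$ and $R$ can be arbitrarily large compared with $\lambda$. The next lemma removes both from the problem. For a law $p$, write $p_t=pQ^t$.

\begin{lemma}
\label{lem:shift}
Let $n,w,t$ be positive integers with $nw\le t\le T-w$. For every law $p$,
\[
p(r_t-r_{t+w})\le\frac\lambda n+\lambda\max_{1\le j\le n}\|p_{t-jw}-p_t\|_1 .
\]
\end{lemma}
\begin{IEEEproof}
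For $1\le j\le n$, put $f_j=r_{jw}-r_{(j+1)w}$ and $\tilde f_j=\max\{f_j,-\lambda\}$. By Lemma~\ref{lem:early}, every sum of consecutive $f_j$ is at most $\lambda$. In particular $|\tilde f_j|\le\lambda$.

Fix a state, and suppose that $f_j<-\lambda$ there for exactly $i$ indices. These indices contribute $-i\lambda$ to $\sum_j\tilde f_j$. The remaining indices form at most $i+1$ runs, and each run contributes at most $\lambda$. Hence $\sum_j\tilde f_j\le\lambda$ at every state.

The definition of the regret gives $r_t-r_{t+w}=Q^{t-jw}f_j$ for each $j$. Therefore
\[
p(r_t-r_{t+w})\le p_{t-jw}\tilde f_j\le p_t\tilde f_j+\lambda\|p_{t-jw}-p_t\|_1 .
\]
Averaging over $j$ completes the proof.
\end{IEEEproof}

\subsection{Reversible arm}
Let $\Delta_t(p)=D(p\|\pi)-D(p_t\|\pi)\ge0$ be the relative entropy dissipated in $t$ sessions.

\begin{lemma}
\label{lem:smooth}
If the arm is reversible, $w$ is even and $0<w\le t/2$, then
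$\|p_{t-w}-p_t\|_1^2\le 2w\Delta_t(p)/t$.
\end{lemma}
\begin{IEEEproof}
Put $u=w/2$. Consider the two laws $p_j(x)Q^u(x,y)$ and $p_{j+u}(y)Q^u(y,x)$ on pairs $(x,y)$. By reversibility, the relative entropy of the first with respect to the second is $D(p_j\|\pi)-D(p_{j+u}\|\pi)$. Their $x$-marginals are $p_j$ and $p_{j+w}$. Data processing gives
\begin{equation}
D(p_j\|p_{j+w})\le D(p_j\|\pi)-D(p_{j+u}\|\pi).
\label{eq:recovery}
\end{equation}
The left side is nonincreasing in $j$, again by data processing. Sum \eqref{eq:recovery} over the multiples $j$ of $u$ in $[0,t-w]$. There are at least $(t-w)/u\ge t/w$ of them, so $D(p_{t-w}\|p_t)\le w\Delta_t(p)/t$. Now apply Pinsker's inequality.
\end{IEEEproof}

Multiplication by $Q$ does not increase the $\ell_1$ distance between laws. Hence Lemmas~\ref{lem:shift} and~\ref{lem:smooth} give, for even $w\ge0$ and positive $t$ with $2nw\le t\le t'\le T-w$,
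\begin{equation}
p(r_{t'}-r_{t'+w})\le\frac\lambda n+\lambda\sqrt{\frac{2nw}{t}\,\Delta_t(p)} .
\label{eq:key}
\end{equation}
It remains to bound the dissipation along a policy.

\begin{definition}
A \emph{plan} of period $T$ plays at every multiple of $T$. After a play at time $s\in\{0,\dots,T-1\}$, its next play is at a time in $\{s+1,\dots,T\}$ determined by $(s,X(s))$. The rule is repeated in every period. We write $v$ and $\rho$ for its mean reward and mean number of plays per session.
\end{definition}

For each $s\in\{0,\dots,T-1\}$, partition the states into at most $\Lambda$ classes, so that the wait of the plan is constant on each class. For a class $\xi$ at time $s$, let $\alpha_\xi$ be the probability that the plan plays at $s$ and $X(s)\in\xi$. Let $p^\xi$ be the law of $X(s)$ given this event, and let $t_\xi$ be the wait. Classes of probability zero are omitted. Summing over all times and classes, $\sum_\xi\alpha_\xi=\rho T$.

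\begin{lemma}
\label{lem:budget}
$\sum_\xi\alpha_\xi\Delta_{t_\xi}(p^\xi)\le\rho T\ln\Lambda$.
\end{lemma}
\begin{IEEEproof}
Let $\beta_s$ be the probability of a play at $s$, and let $\mu_s$ be the law of $X(s)$ given such a play. Conditioning on the class raises the mean relative entropy by the entropy of the class. So for $0\le s<T$,
\[
\sum_{\xi\text{ at time }s}\alpha_\xi D(p^\xi\|\pi)\le\beta_sD(\mu_s\|\pi)+\beta_s\ln\Lambda .
\]
For $0<s\le T$, the measure $\beta_s\mu_s$ is the sum of $\alpha_\xi p^\xi Q^{t_\xi}$ over the classes whose wait ends at $s$. By convexity,
\[
\beta_sD(\mu_s\|\pi)\le\sum_{\xi\text{ ending at }s}\alpha_\xi D(p^\xi Q^{t_\xi}\|\pi).
\]
Sum both inequalities over $s$, and use $\mu_0=\mu_T=\pi$.
\end{IEEEproof}

\subsection{Short calendars}
\begin{definition}
A \emph{calendar} is a family of sets $C_s\subseteq\{s+1,\dots,T\}$, $0\le s<T$, such that $t\in C_s$ and $s<s'<t$ imply $t\in C_{s'}$. Its \emph{size} is $\max_s|C_s|$. A plan \emph{uses} the calendar if its next play after a play at $s$ always lies in $C_s$.
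\end{definition}

\begin{theorem}
\label{thm:single}
Let $n,k\ge1$ be integers and $T=2^k$. There is a calendar of size $O(n^3k\log(2nk))$ with the following property. For every reversible arm and every $\lambda\ge0$, some plan that uses it satisfies
\begin{equation}
v-(1-4/n)\lambda\rho\ \ge\ g(\lambda)-2\lambda/T .
\label{eq:single}
\end{equation}
For arbitrary arms the same holds with a calendar of size $T$.
\end{theorem}

\textit{Sketch of proof:} Round the optimal return time down to relative precision $1/a$, keeping its parity. By \eqref{eq:key} and Lemma~\ref{lem:budget}, the mean regret per play is $O(\lambda/n)$ once $a\ge4n^3\ln\Lambda$. Here $\Lambda$ counts the possible times before rounding, so initially $\Lambda=T$. One rounding leaves only $O(n^3k^2)$ possible times, and this allows a second, much coarser rounding. The full proof is in Section A of the Appendix.

\section{Scheduling with Limited Feedback}
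\label{sec:schedule}

Suppose that each arm $m$ is given a probability distribution over the plans that use a fixed calendar and the option of never playing. Let $(v_m,\rho_m)$ be the resulting mean rates, and assume $\sum_m\rho_m\le N$. Let $\ell\ge1$ be an integer such that the calendar has size at most $2^{\ell B}$.

\medskip
\noindent\textbf{Algorithm 1: Scheduling by return times}
\begin{enumerate}
\item Using shared randomness, each arm independently draws its option and a uniform shift of its clock in $\{0,\dots,T-1\}$. The plays that the shifted plan would make are called \emph{virtual plays}. Arms that draw the option of never playing stay asleep. All other arms start awake.
\item In each session, play the $N$ awake arms with the largest ratios $v_m/\rho_m$, or all awake arms if there are fewer. Break ties in a fixed order.
\item Group the actual plays of each arm into consecutive \emph{frames} of $\ell$ plays. At the first play of a frame, say in session $s$, the receiver finds the first virtual play $t>s$. It sends the position of $t$ in the calendar, using the $\ell$ messages of the frame.
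\item When the frame ends, the arm sleeps until session $t$. If $t$ has already been reached, it stays awake.
\end{enumerate}

Step 3 refers to states in sessions that the receiver has missed. The receiver draws these from their conditional law given the states it has seen.

\begin{lemma}
\label{lem:schedule}
Algorithm 1 has throughput at least $\frac1{2\ell}\sum_mv_m$. If $\ell=1$, its throughput is also at least $(1-2/\sqrt N)\sum_mv_m$.
\end{lemma}

\textit{Sketch of proof:} An arm is awake at each of its virtual plays, and it spends at most $\ell$ actual plays per virtual play. It can be blocked only by arms of higher priority, which are independent of it. The full proof is in Section B of the Appendix.

\begin{theorem}
\label{thm:achieve}
There is an absolute constant $C$ such that the following holds. Let $d\ge16$ and $0<\epsilon\le1/2$. Put
\[
B_*=\begin{cases}
\log\log d+\log\log\log d+4\log(1/\epsilon)+C&\text{for reversible arms,}\\
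\log d+\log(1/\epsilon)+3&\text{for arbitrary arms.}
\end{cases}
\]
\begin{enumerate}
\item If $B\ge B_*$, then $J_B\ge(1-\epsilon)\max\{1/2,\ 1-2/\sqrt N\}\,L_b$.
\item For every $B\ge1$, we have $J_B\ge(1-\epsilon)L_b\big/\big(2\lceil B_*/B\rceil\big)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Take $n=\lceil8/\epsilon\rceil$, and let $T=2^k$ be the least power of two with $T\ge4d/\epsilon$. Then $k<\log d+\log(1/\epsilon)+3$ and
\[
n^3k\log(2nk)=O(\epsilon^{-4}\log d\,\log\log d).
\]
In both cases the calendar of Theorem~\ref{thm:single} therefore has size at most $2^{B_*}$.

Choose the distributions over options to maximize $\sum_mv_m$ subject to $\sum_m\rho_m\le N$. This is a feasible finite linear program. Write its multiplier as $(1-\epsilon/2)\lambda$. By duality and \eqref{eq:single}, its value is
\begin{align*}
&\min_{\lambda\ge0}\Big\{N(1-\tfrac\epsilon2)\lambda+\sum_m\ \max_{\text{options of arm }m}\big(v-(1-\tfrac\epsilon2)\lambda\rho\big)\Big\}\\
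&\qquad\ge\min_{\lambda\ge0}\Big\{N(1-\tfrac\epsilon2)\lambda-\frac{2M\lambda}T+\sum_mg_m(\lambda)\Big\}\ \ge\ (1-\epsilon)L_b .
\end{align*}
The last step uses $2M/T\le\epsilon N/2$ and $g_m\ge0$. Now apply Lemma~\ref{lem:schedule} with $\ell=\lceil B_*/B\rceil$.
\end{IEEEproof}

For $d<16$, the same proof applies with $d$ replaced by $16$.

\section{Bounds on Throughput under Limited Feedback}
\label{sec:converse}

In this section $K$, $M$ and $N$ are arbitrary, with $d\ge16$. Each system that we construct has identical arms and $R\in\{0,1\}$.

\subsection{General arms}
\begin{theorem}
\label{thm:general}
For every $B$ there is a system with $J_B\le\dfrac{B+2}{\log d}\,L_b$.
\end{theorem}
\begin{IEEEproof}
Take an integer $T\ge(B+1)d$. Attach to each slot an independent bit that equals $1$ with probability $1/d$. The state of the arm consists of the current bit and the next $TK$ bits, and $R$ is the current bit.

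With complete feedback, one can play at the multiples of $T$ and in all sessions of reward $1$. Hence $g(\lambda)\ge1/d-\lambda(1/d+1/T)$. Together with $g\ge0$, this gives
\[
L_b\ge\frac N{1+d/T}\ge\frac{N(B+1)}{B+2}.
\]

Now take a scheme with $B$ bits, and condition as in Remark~\ref{rem:condition}. Suppose the arm is played $U$ times in the first $S$ sessions and earns $Y$. If $U=j$, its set of play times is one of at most $2^{Bj}$ fixed sets of size $j$. The total reward $Y'$ in any such set satisfies $\E d^{Y'}=(2-1/d)^j$. Therefore
\[
\E\big[d^{Y}2^{-(B+1)U}\big]\le\sum_{j\ge0}\Big(1-\frac1{2d}\Big)^j=2d .
\]
By Jensen's inequality, $\E Y\log d\le(B+1)\E U+\log(2d)$. Sum over the arms, divide by $S$ and let $S\to\infty$. This gives $J_B\le N(B+1)/\log d$.
\end{IEEEproof}

\subsection{Reversible arms}
\begin{theorem}
\label{thm:reversible}
\begin{enumerate}
\item There are absolute constants $\epsilon_0\in(0,1/2)$ and $C$ with the following property. If $B\le\log\log d-\log\log\log d-C$, then some system of reversible arms has $J_B\le(1-\epsilon_0)L_b$.
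\item For each $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. For every $B$, some system of reversible arms has
\[
J_B\le C_\delta\Big(\frac B{\log\log d}\Big)^{1-\delta}L_b .
\]
\end{enumerate}
\end{theorem}

\textit{Sketch of proof:} The state space is a star with $G=\Theta(\log d/\log\log d)$ branches. The branches run at widely separated speeds, and each ends in a rare ON state. A play that finds the arm inside a branch is useful only if a further play follows on the time scale of that branch. A much earlier play sees no change, and a much later play finds the excursion over. The next $c$ plays can reach only $O(2^{cB})$ of the $G$ time scales. So most discoveries must either be abandoned or be followed by about $(\log G)/B$ wasted plays. The full proof is in Sections C--F of the Appendix.

We can now compare limited feedback directly with complete feedback.

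\begin{corollary}
\label{cor:main}
\begin{enumerate}
\item Fix $0<\epsilon<\epsilon_0$. For an integer $d\ge16$, let $B(d)$ be the least $B$ such that, for all large $N$, every system of $dN$ reversible arms has $J_B\ge(1-\epsilon)J_\infty$. Then
\[
|B(d)-\log\log d|\le\log\log\log d+O_\epsilon(1).
\]
For arbitrary arms the corresponding number is $\Theta_\epsilon(\log d)$.
\item For every $N$, the supremum of $J_\infty/J_1$ over reversible systems is $O(\log\log d)$, and it is at least $(\log\log d)^{1-o(1)}$ as $d\to\infty$. Over all systems it is $\Theta(\log d)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Letting $\epsilon\to0$ in Theorem~\ref{thm:achieve} gives $\max\{1/2,1-2/\sqrt N\}L_b\le J_\infty\le L_b$. Combine this with Theorems~\ref{thm:achieve}, \ref{thm:general} and~\ref{thm:reversible}.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}
We determined the feedback needed to schedule lazy restless bandits with any finite number of states. For reversible arms it is $\log\log(M/N)$ bits per play, to first order. For general arms it is of order $\log(M/N)$. The scheme that attains these bounds reports return times instead of channel states, and it does not require indexability.

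Some questions remain. For $N=1$ our guarantee is $1/2-\epsilon$ of the Lagrangian bound. We do not know whether $O_\epsilon(\log\log M)$ bits attain $(1-\epsilon)J_\infty$ in that case. The second-order term in Corollary~\ref{cor:main} is also open. Finally, it would be useful to know whether a constant number of bits suffices for birth--death arms with increasing rewards.

\appendix

\subsection{Proof of Theorem~\ref{thm:single}}

\subsubsection{Arbitrary arms}
Take $C_s=\{s+1,\dots,T\}$. After seeing $x$ at time $s$, play next at $\min\{s+\tau(x),T\}$. Only the last wait of a period can have positive regret, and by Lemma~\ref{lem:early} this regret is at most $\lambda$. Then \eqref{eq:telescope} and \eqref{eq:gT} give $v-\lambda\rho\ge g(\lambda)-2\lambda/T$, which implies \eqref{eq:single}.

\subsubsection{The calendar for reversible arms}
For an integer $a\ge2$, let $C_s(a)$ be the set of $t\in\{s+1,\dots,T\}$ such that
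\[
t\bmod w\in\{0,1\}\quad\text{and}\quad t-s\le2aw\qquad\text{for some }w\in\{2,4,8,\dots,T\}.
\]
This is a calendar of size at most $4ak$, and $T\in C_s(a)$ for all $s$.

Given $s<t<T$, let $w$ be the largest power of two not exceeding $\max\{2,(t-s)/a\}$. Put
\[
[t]_a=w\lfloor t/w\rfloor+(t\bmod2).
\]
The difference $t-[t]_a$ is even and lies between $0$ and $w-2$. Hence it is at most $(t-s)/a$. Since $t-s<2aw$, we have $[t]_a\in C_s(a)$. Also, $[t]_a$ is nondecreasing in $a$.

Set
\[
a_1=4n^3k,\qquad a_2=\min\big\{a_1,\ 4n^3\lceil2\ln(4a_1k)\rceil\big\}.
\]
We use the calendar $C_s(a_2)$. Its size is at most $4a_2k=O(n^3k\log(2nk))$.

\subsubsection{The plan and its regret}
Suppose that state $x$ is seen at time $s$, and write $\tau=\tau(x)$. If $s+\tau\ge T$, the next play is at $T$. This happens once per period, with regret at most $\lambda$. Otherwise put $t_i=[s+\tau]_{a_i}-s$ for $i=1,2$, and wait $t_2$ sessions. Then $\tau/2\le t_2\le t_1\le\tau$, and the regret is
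\begin{equation}
r_{t_2}(x)=(r_{t_1}-r_\tau)(x)+(r_{t_2}-r_{t_1})(x).
\label{eq:split}
\end{equation}
We bound the two terms using two different partitions for this same plan.

For the first term, partition the states by the value of $\tau$. Then $\ln\Lambda=\ln T\le a_1/(4n^3)$. On each class with $s+\tau<T$, apply \eqref{eq:key} with $t=t_2$, $t'=t_1$ and $w=\tau-t_1$. This $w$ is even and at most $2t_2/a_1$, so $2nw\le t_2$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:budget}, the expected total of the first term over a period is at most
\[
\sum_\xi\alpha_\xi\Big(\frac\lambda n+2\lambda\sqrt{\frac{n\Delta_{t_\xi}(p^\xi)}{a_1}}\Big)
\le\rho T\Big(\frac\lambda n+2\lambda\sqrt{\frac{n\ln\Lambda}{a_1}}\Big)\le\frac{2\lambda\rho T}n .
\]

The second term of \eqref{eq:split} vanishes if $a_2=a_1$. Otherwise, partition the states by the pair $(s+t_1,s+t_2)\in C_s(a_1)\times C_s(a_2)$. States with $s+\tau\ge T$ are given the pair $(T,T)$. We may take $\Lambda=(4a_1k)^2$, so $\ln\Lambda\le a_2/(4n^3)$. Apply \eqref{eq:key} with $t=t'=t_2$ and $w=t_1-t_2$, which is even and at most $2t_2/a_2$. The same calculation gives the bound $2\lambda\rho T/n$.

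The expected regret in a period is thus at most $\lambda+4\lambda\rho T/n$. Substituting this in \eqref{eq:telescope} and using \eqref{eq:gT} proves \eqref{eq:single}. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:schedule}}

\subsubsection{Missed states}
Suppose an arm is played at $s'$ and next at $s$. Its receiver sees $X(s-1)$ and $X(s)$. It draws $X(s'+1),\dots,X(s-2)$ from the law of the chain conditioned on the endpoints $X(s')$ and $X(s-1)$. The decision to play at $s$ uses no information about this arm after $s'$. So, given the history of the system, the completed segment has the law of the chain started at $X(s')$. At its first play, the receiver draws the earlier states from the conditional law of the stationary chain.

By induction on the sessions, the completed paths, the plays and the values $R(X(s-1))$ at the plays have the same joint law as if each receiver learned the true past of its arm at every play. We analyze the latter system.

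\subsubsection{Counting plays}
Because of the random shift, the virtual plays of arm $m$ form a stationary process. In each session, a virtual play has probability $\rho_m$ and the expected virtual reward is $v_m$. These processes are independent across arms. By the definition of a calendar, the time $t$ in Step 3 lies in the calendar set for session $s$. Hence $\ell$ messages suffice to describe it.

An arm sleeps only at times strictly between $s$ and $t$, so it is awake at every virtual play. Its next frame starts no earlier than $t$. Thus the number of frames started by time $S$ exceeds the number of virtual plays by at most one.

Discard the arms with $\rho_m=0$, and number the others in order of priority. Fix $m$ and put $b=b_m=\sum_{j<m}\rho_j<N$. Call a session \emph{closed} if $N$ of the arms $1,\dots,m-1$ are played in it. Let $\phi_S$ be the expected fraction of closed sessions among the first $S$. The set of closed sessions is independent of the path and the plan of arm $m$. So this arm earns at least $v_m(1-\phi_S)$ per session. Counting the plays of the first $m-1$ arms gives
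\begin{equation}
\limsup_S\phi_S\le\ell b/N .
\label{eq:closed1}
\end{equation}

Now let $\ell=1$. Among the first $m-1$ arms, let $Z_s$ be the number with a virtual play at $s$. Let $q_s$ be the number that are awake but not played at $s$, with $q_0=M$. At most $q_{s-1}+Z_s$ of these arms are awake at $s$. Hence $q_s\le q_{s-1}+Z_s-N$ in a closed session, and $q_s=0$ in any other session. Summing over $s\le S$ gives
\[
\sum_{s\text{ closed}}(N-Z_s)\le M .
\]
The variable $Z_s$ has mean $b$ and variance at most $N$. By the Cauchy--Schwarz inequality, $(N-b)\phi_S\le\sqrt{N\phi_S}+M/S$. Therefore
\begin{equation}
\limsup_S\phi_S\le N/(N-b)^2 .
\label{eq:closed2}
\end{equation}

\subsubsection{Summing over the arms}
Let $\psi(b)$ be $(1-\ell b/N)^+$ or, when $\ell=1$, $(1-N/(N-b)^2)^+$. Let $f$ equal $v_m/\rho_m$ on $[b_m,b_m+\rho_m)$ and zero on the rest of $[0,N)$. Both $f$ and $\psi$ are nonincreasing. By \eqref{eq:closed1}, \eqref{eq:closed2} and Chebyshev's integral inequality, the throughput is at least
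\[
\sum_mv_m\psi(b_m)\ge\int_0^Nf\psi\ge\Big(\sum_mv_m\Big)\frac1N\int_0^N\psi .
\]
The mean of $\psi$ is $1/(2\ell)$ in the first case and $1-2/\sqrt N+1/N$ in the second. \hfill$\square$

\subsection{The arms used in Theorem~\ref{thm:reversible}}

By enlarging $C$ and $C_\delta$, we may assume that $d$ is large. Let $G$ be the largest integer with $G^{5G+4}\le d$. Then $G=\Theta(\log d/\log\log d)$. Put
\[
H_i=G^{5i}\quad(1\le i\le G),\qquad T_*=G^3H_G\le d/G .
\]
The construction has three further parameters. These are a number $\eta\in(0,1]$ and integers $h\ge1$ and $\theta\ge2$ with $\theta^{h+1}\le G$. From now on, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $h$.

The arm is a continuous-time chain $X(t)$, and a session lasts one unit of time. The matrix $P$ is its transition matrix over time $1/K$. There is a hub $o$ with $G$ branches. Branch $i$ consists of the \emph{level states} $(i,1),\dots,(i,h)$ and the state $(i,\on)$. The reward $R$ is $1$ at the ON states and $0$ elsewhere. Writing $(i,0)=o$, the jump rates are
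\begin{align*}
o\to(i,1)&:\ \eta\theta^{-h-1}/(GH_i), &&\\
(i,j)\to(i,j-1)&:\ \theta^{j-h-1}/H_i &&(1\le j\le h),\\
(i,j)\to(i,j+1)&:\ \theta^{j-h-1}/H_i &&(1\le j<h),\\
(i,h)\to(i,\on)&:\ 1/(\theta H_i^2), &&\\
(i,\on)\to(i,h)&:\ 1/H_i . &&
\end{align*}
Detailed balance holds for the weights
\[
\omega(o)=1,\qquad\omega(i,j)=\frac{\eta\theta^{-j}}G,\qquad\omega(i,\on)=\frac{\eta\theta^{-h-1}}{GH_i}.
\]
The weights of the states other than $o$ sum to at most $\eta$.

Call a time $t$ \emph{short} for branch $i$ if $t\le H_i/G$, and \emph{long} if $t\ge G^3H_i$. The times in between form the \emph{window} of the branch. Different branches have disjoint windows.

Let $\zeta\ge0$ be the first time at the hub. Let $u(x)$ be the expected number of integer times in $[0,\zeta)$ at which the chain started at $x$ is ON. Note that $R\le u$ and $u(o)=0$.

\begin{lemma}
\label{lem:star}
Write $H=H_i$.
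\begin{enumerate}
\item For all states $x,y$, we have $\Pr_x(X(t)=y,\ \zeta\le t)\le\Pr_x(\zeta\le t)\,\omega(y)$ and $\Pr_x(X(\lceil\zeta\rceil)=y)\le\omega(y)$.
\item We have $u(i,j)=O(1)$ and $u(i,\on)=O(H)$. From any state of branch $i$, $\E\zeta=O(GH)$.
\item From a level state of branch $i$, the probability of a jump by time $t$ is at most $t/H$. The probability of reaching $(i,\on)$ by time $t$ is at most $t/H^2$.
\item From a level state of branch $i$, if $t+1$ is long, then $\E[u(X(t));\,\zeta>t]=O(1/G)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Reversibility gives $\Pr_o(X(t)=y)=\omega(y)\Pr_y(X(t)=o)\le\omega(y)$ for all $t$. Apply the strong Markov property at $\zeta$.

2) If the ON periods are ignored, the level performs a symmetric walk that is reflected at $h$ and absorbed at $0$. On average this walk makes $O(1)$ steps, and at most $h$ of them start from level $h$. The mean time spent at level $h$ is thus at most $h\theta H$. So the mean number of entrances to $(i,\on)$ is at most $h/H$. Each ON period has mean length $H$ and contains at most $H+1$ integer times on average. Each step of the walk takes mean time at most $\theta^hH\le GH$. The three bounds follow.

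3) The total jump rate at a level state is at most $1/H$. The rate of entering $(i,\on)$ is always at most $1/H^2$.

4) By part 2) and Markov's inequality, $\Pr(\zeta>t/2)=O(G^{-2})$. Decomposing according to the last entrance to $(i,\on)$ gives
\[
\Pr(X(t)=(i,\on),\,\zeta>t)\le\int_0^t\Pr(\zeta>s)\,\frac{e^{-(t-s)/H}}{H^2}\,ds\le\frac{\Pr(\zeta>t/2)+e^{-t/(2H)}}H .
\]
Now use the bounds on $u$ from part 2).
\end{IEEEproof}

\begin{lemma}
\label{lem:full}
There is $\lambda_0=\Omega(\eta/\theta)$ such that $g(\lambda)\ge(\lambda_0-\lambda)/T_*$ for all $\lambda\ge0$. Hence $L_b\ge N\lambda_0$.
\end{lemma}
\begin{IEEEproof}
Consider the following policy with complete feedback. Play at each multiple of $T_*$. By stationarity, this play finds some state $(i,1)$ with probability between $\eta/(2\theta)$ and $\eta/\theta$. In that case put $H=H_i$ and begin stage $1$.

In stage $j\le h$, make up to $\theta$ plays, spaced $\theta^{h-j}H$ apart, for as long as they find $(i,j)$. If one of them finds the next state of the branch, move to stage $j+1$. Otherwise stop. Stage $h+1$ begins at $(i,\on)$ and consists of $H$ consecutive plays. All the stages together last less than $T_*$.

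Let $j<h$. In one gap of stage $j$, there is no jump with probability at least $e^{-2/\theta}$. There is exactly one jump, directed away from the hub, with probability at least $e^{-2}/\theta$. So the stage succeeds with probability at least $e^{-4}$. In the same way, stage $h$ succeeds with probability at least $e^{-4}/H$. This probability is at most $\theta H/(\theta H^2)=1/H$. Stage $h+1$ earns at least $H/e$ on average.

In each cycle of length $T_*$, the mean reward is therefore $\Omega(\eta/\theta)$. The mean number of plays lies between $1$ and $1+(h\theta+1)/\theta$. Let $\lambda_0$ be the ratio of these two means. For $\lambda\le\lambda_0$ the policy nets at least $(\lambda_0-\lambda)/T_*$ per session. For larger $\lambda$ we use $g\ge0$. The bound on $L_b$ follows from \eqref{eq:Lb} and $M\ge NT_*$.
\end{IEEEproof}

\subsection{Discoveries}
Take any scheme with $B$ bits. Fix an arm and condition as in Remark~\ref{rem:condition}. Let $s_1<s_2<\cdots$ be the play times, and put $s_0=0$. An \emph{excursion} is a maximal interval of time spent away from the hub.

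Play $j$ is a \emph{discovery} at $y$ if $X(s_j)=y\ne o$ and the hub was visited during $[s_{j-1},s_j]$. By Lemma~\ref{lem:star}, this has probability at most $\omega(y)$ given the past at time $s_{j-1}$. The \emph{yield} of a discovery is the reward that later plays earn from the same excursion. Given the past at time $s_j$, its mean is at most $u(y)$.

Play $j$ earns a reward when $X(s_j-1)$ is ON. The probability that this happens and that the hub was visited during $[s_{j-1},s_j-1]$ is at most $\sum_i\omega(i,\on)\le\eta/G$. Any other reward belongs to the yield of an earlier discovery, or to the excursion in progress at time $0$.

Let $\mathcal R$, $\mathcal P$ and $\mathcal Y$ be the expected reward, the expected number of plays, and the expected total yield of the discoveries, for the first $S$ sessions. We have shown that, as $S\to\infty$,
\begin{equation}
\mathcal R\le\mathcal Y+\eta\mathcal P/G+o(S).
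\label{eq:yield}
\end{equation}
So far we have not used the limit on the feedback.

Fix an integer $c\ge1$. Given the first $j-1$ messages, the offsets $s_{j+1}-s_j,\dots,s_{j+c}-s_j$ can take at most $\sum_{l=1}^c2^{lB}\le2^{cB+1}$ values in total. An absent play has offset $\infty$. Call a branch \emph{covered} if one of these values lies in its window. The covered branches are known at time $s_{j-1}$, and there are at most $2^{cB+1}$ of them. Hence, given the past at time $s_{j-1}$,
\begin{equation}
\Pr(\text{play $j$ is a discovery at a level state of a covered branch})\le2^{cB+1}/G .
\label{eq:covered}
\end{equation}
A discovery at a level state of any other branch is called \emph{blind}. After a blind discovery, each of the next $c$ offsets is short or long for the branch.

\subsection{Proof of Theorem~\ref{thm:reversible} - Part 2)}
Take $\eta=1$, $h=\lceil1/\delta\rceil$, $c=\lfloor(\log G)/(2B)\rfloor$ and $\theta=\lfloor c^{1/(h+1)}\rfloor$. If $c<2^{h+1}$, then $B/\log\log d=\Omega(1)$, and the claim follows from $J_B\le L_b$. Otherwise $\theta\ge2$, $\theta^{h+1}=\Theta(c)$ and $\theta^{h+1}\le c\le G$.

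Discoveries at ON states have mean yield at most $\sum_i\omega(i,\on)u(i,\on)=O(1/c)$ per play. By \eqref{eq:covered}, discoveries at level states of covered branches have mean yield $O(G^{-1/2})=O(1/c)$ per play.

Now consider a blind discovery in branch $i$. Put $H=H_i$, and measure time from the discovery. Let $\sigma$ be the offset of the $c$th following play. Let $F$ be the event that $\sigma$ is short and $\sigma<\zeta$. We split the yield according to the offset of the play that earns it, and apply Lemma~\ref{lem:star}.
\begin{itemize}
\item Short offsets earn at most $\sum_{t\le H/G}t/H^2=O(1/G)$ on average.
\item Long offsets earn $O(1/G)$ on average, by part 4) of the lemma with $t=G^3H-1$.
\item A play with offset in the window comes after the $c$th play. It can earn from this excursion only if $F$ occurs. Since $\sigma$ is a stopping time, such plays earn on average at most
\[
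\E[u(X(\sigma));F]\le O(\Pr(F))+O(H)\,\frac{H/G}{H^2}=O(\Pr(F)+1/G).
\]
\end{itemize}
Each occurrence of $F$ uses $c$ plays that end inside the discovered excursion. Different discoveries have different excursions, and only the last one can extend beyond session $S$. So $F$ occurs at most $\mathcal P/c+1$ times on average.

By \eqref{eq:yield}, $\mathcal R\le O(\mathcal P/c)+o(S)$. Summing over the arms gives $J_B=O(N/c)$. Lemma~\ref{lem:full} gives $L_b=\Omega(N/\theta)$. Hence
\[
J_B/L_b=O(\theta/c)=O(c^{-(1-\delta)}).
\]
Since $c=\Theta((\log\log d)/B)$, the claim follows. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:reversible} - Part 1)}
Take $h=1$, $\theta=4$ and $c=1$, and put $\kappa=2^B/G$. All implied constants are now absolute. We choose $\eta$ small first, and then $C$ large. The hypothesis on $B$ gives $1/G\le\kappa=O(2^{-C})$. So $\kappa$ and $1/G$ can be made as small as we wish compared with $\eta$. Let $\mathcal B$ be the expected number of blind discoveries in the first $S$ sessions.

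\subsubsection{Reward requires blind discoveries}
Write $H=H_i$ and $f(t)=\Pr_o(X(t)=(i,1))$. The jump rate at $(i,1)$ is at most $1/(2H)$, so $f(t-s)\le f(t)e^{s/(2H)}$. Hence
\[
\Pr\nolimits_o(X(t)=(i,\on))=\int_0^tf(t-s)\frac{e^{-s/H}}{4H^2}\,ds\le\frac{f(t)}{2H}.
\]
By the strong Markov property, a discovery at $(i,\on)$ is at most $1/(2H)$ times as likely as a discovery at $(i,1)$. By Lemma~\ref{lem:star}, $\mathcal Y$ is therefore at most a constant times the expected number of discoveries at level states. Then \eqref{eq:yield} and \eqref{eq:covered} give
\begin{equation}
\mathcal R\le O(\mathcal B+\kappa\mathcal P)+o(S).
\label{eq:needblind}
\end{equation}

\subsubsection{The optimal price}
We have $\sum_y\omega(y)u(y)=O(\eta)$. So \eqref{eq:yield} gives $\mathcal R\le O(\eta)\mathcal P+o(S)$, even with unrestricted feedback. Thus $g$ vanishes at some price $O(\eta)$, and $L_b=O(\eta N)$.

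Let $\lambda$ attain the minimum in \eqref{eq:Lb}. Then $\lambda=O(\eta)$ and $g(\lambda)T_*\le L_bT_*/M=O(\eta/G)$. Lemma~\ref{lem:full} now gives $\lambda\ge\lambda_0-g(\lambda)T_*=\Omega(\eta)$.

Take any integer $T\ge d$, and solve \eqref{eq:dp} at this price, normalized by $W(o)=0$. By \eqref{eq:gT},
\[
g_T\ge-\lambda/T,\qquad|g_T|T_*=O(\eta/G).
\]

\subsubsection{Bounds on $W$}
We claim that
\begin{equation}
-O(\eta)\le W\le u+O(\eta),\qquad W(i,1)\ge e^{-6}\quad\text{for all }i .
\label{eq:W}
\end{equation}
By parts 1) and 2) of Lemma~\ref{lem:star}, $Q^{T_*}(x,o)\ge1-\eta-O(G^{-2})\ge1/2$ for every $x$. Taking $t=T_*$ in \eqref{eq:dp} gives $\min W\ge-O(\eta)+\frac12\min W$. This proves the first bound.

Lemma~\ref{lem:early} gives $r_1\le\lambda$, that is, $W\le R+QW-g_T$. Iterate this inequality up to the stopping time $\lceil\zeta\rceil$. With $\mu=\max(W-u)\ge0$, Lemma~\ref{lem:star} gives
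\[
W(x)\le u(x)+|g_T|\,\E_x\lceil\zeta\rceil+\sum_{y\ne o}\omega(y)\big(u(y)+\mu\big)\le u(x)+O(\eta)+\eta\mu .
\]
Hence $\mu=O(\eta)$, which is the second bound.

Finally, start from $(i,1)$ and run stages $1$ and $2$ of the policy in Lemma~\ref{lem:full}. They last at most $5H_i$ sessions. On average they earn at least $e^{-5}$ and use at most $5$ plays. Applying \eqref{eq:dp} along these plays gives
\[
W(i,1)\ge e^{-5}-5\lambda-5H_i|g_T|+\min W\ge e^{-5}-O(\eta).
\]
This proves \eqref{eq:W} for small $\eta$.

\subsubsection{Every blind discovery causes regret}
Let $x=(i,1)$, $H=H_i$ and $1\le t\le T$. We use Lemma~\ref{lem:star} and \eqref{eq:W}.

If $t$ is short, then $Q^{t-1}R(x)=O(1/G)$. Since $W(x)\ge0$,
\[
Q^tW(x)-W(x)\le\E_x[W(X(t));\,X(t)\ne x]\le O(H)\frac t{H^2}+\frac tH\,O(\eta)=O(1/G).
\]
Hence $r_t(x)\ge\lambda-O(1/G)$.

If $t$ is long, then $Q^{t-1}R(x)=O(1/G)$ and $Q^tW(x)\le Q^tu(x)+O(\eta)=O(\eta+1/G)$. Also $\lambda+g_Tt\ge0$. Hence $r_t(x)\ge e^{-6}-O(\eta+1/G)$.

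With our choice of $\eta$ and $C$, we get $r_t(x)\ge\lambda/2$ in both cases.

\subsubsection{The loss in throughput}
Add plays at the multiples of $T$ to the policy of the arm, and ignore what they observe. Let $S$ be a multiple of $T$. For all but at most $S/T+1$ of the blind discoveries, the following wait is unchanged and appears in \eqref{eq:telescope}. Each such wait is short or long. Therefore
\[
\mathcal R-\lambda\mathcal P-\frac{\lambda S}T\le g(\lambda)S-\frac\lambda2\Big(\mathcal B-\frac ST-1\Big).
\]
Substitute \eqref{eq:needblind} and sum over the arms. The total number of plays is at most $NS$, and $N\lambda+Mg(\lambda)=L_b$. Divide by $S$, let $S\to\infty$, and then let $T\to\infty$. Since $\lambda=\Omega(\eta)$ and $N\lambda\le L_b$, we obtain
\[
\big(1+\Omega(\eta)\big)J_B\le L_b+O(\kappa N\lambda)\le\big(1+O(\kappa)\big)L_b .
\]
The number $\eta$ is a fixed absolute constant. For $C$ large enough, this gives $J_B\le(1-\epsilon_0)L_b$ with an absolute $\epsilon_0>0$. \hfill$\square$

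\subsection{Discussion}

\subsubsection{Scope of the model}
Our model differs from that of \cite{Kaza} in several respects. The feedback rule is designed, the criterion is average reward, and a played arm evolves by $P^K$ just as an idle arm does. We assume that a receiver measures the state of its own arm when that arm is played. The converse bounds also use the fact that it does not see the states of other arms.

\subsubsection{Dependence on the number of transitions}
The session length enters Theorem~\ref{thm:achieve} only through $Q=P^K$ and $R$, and the bounds depend on neither. Thus making decisions less often does not raise the worst-case number of bits needed per decision. The benchmark $J_\infty$ is for the same value of $K$.

\subsubsection{Role of the time scales}
Theorem~\ref{thm:reversible} is a worst-case statement, and its arms have many widely separated time scales. A particular channel model may need fewer bits. Theorem~\ref{thm:achieve} shows that no reversible model needs more, to first order, however many states it has.

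\end{document}
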